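# The Breit–Wigner law for individual bulk eigenvectors under correlated random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvectors of $D+\varepsilon X$, where $D$ is a deterministic $n\times n$ Hermitian matrix and $X$ is Gaussian or a sum of small independent matrices. The entries of $X$ in the eigenbasis of $D$ may be strongly correlated. We give a criterion under which a deterministic quadratic form takes, with high probability, nearly the same explicit value on *every* eigenvector near a given energy. It yields the Breit–Wigner profile of each bulk eigenvector in three settings:

1. $D$ has any eigenbasis and a bounded density of states at scale $\varepsilon^2$, and $X$ has comparable variances in all directions and a covariance of norm at most $\varepsilon^2(\log n)^{-C}$. No decay of correlations is assumed.
2. $D$ has a regular density of states, $\varepsilon$ is small, and $X$ has a Lipschitz variance profile, uncorrelated entries within each column, and a small crossing parameter.
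3. $D+\varepsilon X$ is the weakly disordered Anderson model with bounded or Gaussian potential, on a torus of dimension $d\ge2$ and side between $\varepsilon^{-3}$ and $\exp(\varepsilon^{-c})$, away from critical energies.

## 1. Introduction

We are interested in the way a small random perturbation mixes the eigenvectors of a large Hermitian matrix. Let $D$ have eigenvalues $\lambda_k$ and eigenvectors $\mathbf e_k$, let $X$ be a centered Hermitian random matrix, and let $\lambda_j^\varepsilon,\mathbf u_j^\varepsilon$ be the eigenvalues and unit eigenvectors of
$$D^\varepsilon:=D+\varepsilon X .$$

Benaych-Georges, Enriquez and Michaïl [5] treated the case where the entries of $X$ in the basis $(\mathbf e_k)$ are independent, with variances $\tau(\lambda_i,\lambda_k)/n$, and $\varepsilon\ll n^{-1/2}$. They showed that $|\langle \mathbf u_j^\varepsilon,\mathbf e_k\rangle|^2$, averaged over at least $n^{15/16}$ eigenvectors with energies near $E$, is close to $\varepsilon^2\tau(E,\lambda_k)/(n(\lambda_k-E)^2)$. They point out three things that their method does not reach: eigenvectors taken one at a time, products of distinct coordinates, and perturbations whose entries are correlated in the eigenbasis of $D$. The last restriction is serious, because noise is rarely independent in that basis. For a random potential added to a Laplacian, the $n^2$ entries are functions of only $n$ random variables.

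We address these questions in the complementary regime $\varepsilon\gg n^{-1/2}$, where each eigenvector mixes many of the $\mathbf e_k$. The expected profile, which goes back to Wigner [25] and Deutsch [12], is the Breit–Wigner law
$$|\langle \mathbf u_j^\varepsilon,\mathbf e_k\rangle|^2\ \approx\ \frac{\varepsilon^2}{n}\,\frac{\tau(E,\lambda_k)}{|\lambda_k-w|^2},\qquad E=\lambda_j^\varepsilon,\tag{1}$$
where $|w-E|$ and $\operatorname{Im}w$ have order $\varepsilon^2$.

Our main result, Theorem 1, states that when a crossing parameter of the perturbation is small, every observable that is averaged out by repeated scattering is nearly zero on every eigenvector near the given energy. We deduce a matrix form of (1) for general $D$ and correlated mean-field $X$ (Theorem 2), and (1) itself for variance profiles (Theorem 3) and random potentials (Theorem 4). There is no average over $j$. The results do concern weighted sums over coordinates rather than single coordinates. They are restricted to the bulk, and the error exponents are not optimal.

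For Gaussian invariant perturbations, mean overlaps were computed in [1, 2]. For Wigner perturbations, individual eigenvectors are studied by Benigni [6] and by Cipolloni, Erdős and Henheik [11]. For mean-field ensembles at coupling of order one, see [13, 14]. These works give much finer errors than ours, and rely on local laws close to the level spacing. For the Anderson model, the concentration of eigenfunctions near a level set in momentum space goes back to Schlag, Shubin and Wolff [21]; see also [10, 8], and [20] for a GUE perturbation of the grid. The recent preprint [26] proves quantum unique ergodicity for position observables in finite-volume Anderson models. Theorem 4 determines the momentum distribution of every eigenfunction at the energies considered, both along and across the level set. It covers Bernoulli potentials, dimension two and stretched-exponential volumes.

Our proof uses no local law. We express equidistribution as an operator inequality, prove this inequality in a free model, and turn it into a spectral gap for a $2\times2$ block matrix. The gap passes to the random matrix by the theorems of Bandeira, Boedihardjo and van Handel [3] and of Brailovskaya and van Handel [9]. The use of block matrices comes from [17], and Fock space computations of this kind from [16, 19]. In [4], such spectral comparisons give the overlaps of outlier eigenvectors. Conjugating the perturbation by square roots of the resolvent is a classical device, recalled in [8]. The new ingredients are the inequality of Lemma 1, which holds inside the spectrum, and the use of a crossing parameter on the energy shell. This parameter can be small even when $X$ is diagonal.

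Section 2 contains Theorem 1 and Section 3 its consequences. The four theorems are proved in Sections 4 to 7. The Appendix contains the comparison of spectra.

**Notations.** We write $\operatorname{tr}=n^{-1}\operatorname{Tr}$, $|Z|=(Z^*Z)^{1/2}$ and $\operatorname{Im}Z=(Z-Z^*)/2i$. Scalars are identified with multiples of the identity, and $n\ge2$. Inside proofs, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Main result

A centered Hermitian random matrix $Y$ is called *admissible* if it is Gaussian, or if it is a finite sum of independent, centered, bounded Hermitian matrices $Y^{(k)}$. We set $R(Y)=0$ in the first case and $R(Y)=\max_k\operatorname{ess\,sup}\|Y^{(k)}\|$ in the second. For deterministic $Q$, the matrix $QYQ^*$ is admissible, with summands $QY^{(k)}Q^*$. With $Y'$ an independent copy of $Y$, define
$$\sigma(Y)^2=\|\mathbb E Y^2\|,\qquad v(Y)^2=\sup_{\operatorname{Tr}|Z|^2\le1}\mathbb E|\operatorname{Tr}YZ|^2,\qquad \chi(Y)^4=\big\|\mathbb E[YY'\operatorname{Tr}(YY')]\big\|.$$
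Thus $v(Y)^2$ is the norm of the covariance matrix of the entries. We call $\chi$ the *crossing parameter*. It satisfies $\chi^2\le v\sigma$, by (15) below.

We state the theorem in units where the energy is $0$ and the Breit–Wigner width is $1$. Let
$$H=H_0+V,\qquad S[Z]:=\mathbb E[VZV],$$
with $H_0$ deterministic Hermitian and $V$ admissible. Let $\Sigma$ be a deterministic matrix with $\operatorname{Im}\Sigma=1$, and put
$$M=(H_0-\Sigma)^{-1},\qquad N=|M|,\qquad \|Z\|_N=\|N^{1/2}ZN^{1/2}\|.$$
The matrix $M$ is normal, $0<N\le1$ and $\operatorname{Im}M=N^2$. We write $M=UN$, where $U$ is unitary and commutes with $N$.

Given $0<\theta\le1\le A$ and a deterministic Hermitian matrix $B$, consider the following hypotheses.

**(a)** $\|\Sigma\|\le A$ and $\|S[N]\|\le A$.

**(b)** The matrix $\Delta:=S[M]-\Sigma$ satisfies $\|\Delta N^{1/2}\|\le\theta$ and $\|\Delta^*N^{1/2}\|\le\theta$.

**(c)** The matrix $Y:=N^{1/2}VN^{1/2}$ satisfies $\chi(Y)\le\theta$ and $R(Y)\le\theta$.

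**(d)** $\|B\|_N\le A$, and for each of the four maps
$$\mathcal K[Z]=S[M_1ZM_2],\qquad M_1,M_2\in\{M,M^*\},$$
there is a matrix $Z$ with $\|Z\|_N\le A$ and $\|B-Z+\mathcal K[Z]\|_N\le\theta$.

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Suppose that $\theta\le c_0$ and that (a)–(d) hold with $A=\theta^{-c_0}$. Then, with probability at least $1-n\exp(-\theta^{-1/20})$, every vector $\psi$ such that $\|H\psi\|\le\theta^{1/4}\|\psi\|$ satisfies*
$$|\langle\psi,B\psi\rangle|\le\theta^{1/20}\|\psi\|^2 .$$

**Remark 1.** Hypothesis (b) says that $M$ nearly solves the matrix Dyson equation on the energy shell, that is, where $N$ is not small. Hypothesis (c) replaces the independence of the entries. The parameter $\chi$ plays a role similar to that of Tropp's alignment parameter [24]. For a random potential it reduces to a crossing integral of the type met in [15, 10].

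**Remark 2.** The maps with $M_2=M_1^*$ describe one scattering event. For them, (d) asks that $B$ be nearly a coboundary, as a centered function is for a mixing Markov chain. The other two maps cannot be omitted. Indeed, take $H_0=0$, $\Sigma=i$, $B=\operatorname{diag}(1,-1)$ and $V=\begin{pmatrix}0&G\\G^*&0\end{pmatrix}$, with $G$ a normalized square complex Ginibre matrix. Then $Z=B/2$ works for the two scattering maps. Yet if $Vu=\lambda u$, the vector $\psi=u+Bu$ satisfies $\|V\psi\|=|\lambda|\|\psi\|$ and $B\psi=\psi$.

## 3. Consequences for the eigenvectors

In this section $X$ is admissible, $0<\varepsilon\le1$ and $0<\theta\le1$. We set $\eta=\theta\varepsilon^2$. We denote by $\mathcal H_E$ the span of the eigenvectors $\mathbf u_j^\varepsilon$ with $|\lambda_j^\varepsilon-E|\le\eta$. The statements hold simultaneously in $E$, so one may take $E=\lambda_j^\varepsilon$ and $\psi=\mathbf u_j^\varepsilon$.

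### 3.1. General matrices and correlated perturbations

For $\operatorname{Im}z>0$, the equation
$$\mathcal M(z)^{-1}=D-z-\varepsilon^2\,\mathbb E[X\mathcal M(z)X]$$
has a unique solution with positive definite imaginary part [18].

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds for fixed $C_0\ge1$, $\kappa>0$ and all large $n$. Let $\theta\le(\log n)^{-C}$, and assume that:*

- *every interval of length $\varepsilon^2$ contains at most $C_0n\varepsilon^2$ eigenvalues of $D$;*
- *$C_0^{-1}\le n\,\mathbb E|\langle x,Xy\rangle|^2\le C_0$ for all unit vectors $x,y\in\mathbb C^n$;*
- *$v(X)+R(X)\le\theta\varepsilon$.*

*Let $B$ be deterministic Hermitian with $\|B\|\le1$. Then, with probability at least $1-\exp(-\theta^{-c})$, for all $E$ such that $\operatorname{tr}\operatorname{Im}\mathcal M(E+i\eta)\ge\kappa$ and all unit $\psi\in\mathcal H_E$,*
$$\left|\langle\psi,B\psi\rangle-\frac{\operatorname{tr}\big(B\operatorname{Im}\mathcal M(E+i\eta)\big)}{\operatorname{tr}\operatorname{Im}\mathcal M(E+i\eta)}\right|\le\theta^c .$$

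**Remark 3.** The hypotheses refer to no basis, and $B$ need not commute with $D$. The two hypotheses on $X$ hold for $n^{-1/2}(\log n)^{C+1}\le\varepsilon\le1$ in the following cases:

- $X$ is real symmetric with independent entries, of size $O(n^{-1/2})$ and variance of order $1/n$, in a basis unrelated to $D$;
- $X$ is Gaussian, with a covariance lying between two constant multiples of that of the GUE.

Much stronger correlations are allowed when $\varepsilon$ is larger. For $\varepsilon=1$, the matrix $D$ is arbitrary and the covariance may have norm $(\log n)^{-2C}$, compared with $1/n$ for independent entries.

### 3.2. Variance profiles

Let now $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with the $\lambda_k$ in a fixed bounded set. Fix a compact interval $I$ and a compactly supported probability density $\rho$ that is Lipschitz near $I$. Fix also a bounded, Lipschitz, symmetric function $\tau\ge0$ on $\mathbb R^2$ with $\tau(E,E)\rho(E)>0$ on $I$. The function $\tau$ may vanish away from the diagonal. For $E\in I$, set
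$$w=w(E):=E+\varepsilon^2\left(\mathrm{p.v.}\!\int\frac{\tau(E,t)\rho(t)}{t-E}\,dt+i\pi\tau(E,E)\rho(E)\right),\tag{2}$$
$$Y_E:=\varepsilon\,|D-w|^{-1/2}X|D-w|^{-1/2}.$$

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for all large $n$. Let $\varepsilon\le\theta\le(\log n)^{-C}$, and assume that:*

- *$\sup_x\big|n^{-1}\#\{k:\lambda_k\le x\}-\int_{-\infty}^x\rho\big|\le\theta\varepsilon^2$;*
- *$\mathbb E[X_{ik}\overline{X_{jk}}]=\delta_{ij}\,\tau(\lambda_i,\lambda_k)/n$ for all $i,j,k$;*
- *$\chi(Y_E)+R(Y_E)\le\theta$ for all $E\in I$.*

*Let $b\in\mathbb R^n$ be deterministic. Then, with probability at least $1-\exp(-\theta^{-c})$, for all $E\in I$ such that $|b_k|\le1+\varepsilon^{-2}|\lambda_k-E|$ for every $k$, and all unit $\psi\in\mathcal H_E$,*
$$\left|\sum_kb_k|\psi_k|^2-\frac{\varepsilon^2}{n}\sum_kb_k\frac{\tau(E,\lambda_k)}{|\lambda_k-w|^2}\right|\le\theta^c .$$

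**Remark 4.** The choices $b_k=\mathbf 1_{\lambda_k\le x}$ describe the Lorentzian core of each eigenvector. The growth allowed for $b$ also gives its tails, whose total mass has order $\varepsilon^2$. If $\varphi$ is continuous and vanishes near $I$, then uniformly over the eigenvalues $E=\lambda_j^\varepsilon\in I$,
$$\varepsilon^{-2}\sum_k\varphi(\lambda_k)|\langle\mathbf u_j^\varepsilon,\mathbf e_k\rangle|^2-\int\frac{\tau(E,t)\rho(t)\varphi(t)}{(t-E)^2}\,dt\longrightarrow0$$
in probability. The integral is the functional $\Xi_E(\varphi)$ of [5], which therefore governs each eigenvector separately.

### 3.3. Random potentials

Let $D$ be the adjacency matrix of $(\mathbb Z/L\mathbb Z)^d$, and let $n=L^d$. Its eigenvalues are $e(p)=2\sum_j\cos p_j$, for $p$ in the dual torus. Let $X=\operatorname{diag}(\omega_x)$, where the $\omega_x$ are i.i.d. with a fixed law that is centered, of variance one, and either bounded or Gaussian. Let $\rho$ be the density of $e(p)$ for $p$ uniform on $[0,2\pi]^d$, and define $w$ by (2) with $\tau\equiv1$. We write $\hat\psi$ for the unitary Fourier transform of $\psi$.

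**Theorem 4.** *Let $d\ge2$, and let $I\subset(-2d,2d)$ be a compact interval containing no critical value of $e$. There is $c>0$ such that the following holds for small $\varepsilon$ and $\varepsilon^{-3}\le L\le\exp(\varepsilon^{-c})$. Let $b$ be a deterministic real function on the dual torus with $|b|\le1$. Then, with probability at least $1-\exp(-\varepsilon^{-c})$, every unit eigenfunction $\psi$ of $D^\varepsilon$ with eigenvalue $E\in I$ satisfies*
$$\left|\sum_pb(p)|\hat\psi(p)|^2-\frac{\varepsilon^2}{n}\sum_p\frac{b(p)}{|e(p)-w(E)|^2}\right|\le\varepsilon^c .$$
*On the same event, this holds for all $E\in I$ and all unit $\psi$ in the spectral subspace of $[E-\varepsilon^3,E+\varepsilon^3]$.*

**Remark 5.** Take for $b$ the real and imaginary parts of $e^{ip\cdot y}$, with $y$ fixed. Then $\sum_x\overline{\psi(x)}\psi(x+y)$ is close to the mean of $e^{ip\cdot y}$ on $\{e=E\}$ for the measure $dS/|\nabla e|$. This is the autocorrelation predicted by Berry [7], and it holds for every eigenfunction with energy in $I$.

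**Remark 6.** The last assertion of Theorem 4 requires a stretched-exponential bound on $L$. For a Bernoulli potential and $L\ge\exp(\varepsilon^{-5d})$, the potential is, with high probability, constant on some cube of side $\varepsilon^{-4}$. A wave packet in this cube has essentially one momentum, and lies within $O(\varepsilon)$ of one of the spectral subspaces considered.

## 4. Proof of Theorem 1

We first prove two inequalities in a free model, and then transfer them to $H$. In this section, $x\lesssim y$ means $x\le CA^Cy$ for a universal constant $C$.

### 4.1. The free model

Write $V=\sum_kg_kW_k$, where the $W_k$ are deterministic Hermitian matrices and the $g_k$ are real, centered and orthonormal in $L^2$. Let $l_k$ be the creation operators on the full Fock space $\mathcal F$, so that $l_j^*l_k=\delta_{jk}$ and the $l_k+l_k^*$ form a free semicircular family. On $\mathbb C^n\otimes\mathcal F$, identifying a matrix $Z$ with $Z\otimes1$, define
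$$\ell=\sum_kW_k\otimes l_k,\qquad V_{\rm free}=\ell+\ell^*,\qquad H_{\rm free}=H_0+V_{\rm free}.$$
The only property of $\ell$ that we need is $\ell^*Z\ell=S[Z]$.

Put $\|\xi\|_\pm=\|N^{\mp1/2}\xi\|$, so that $\|\xi\|_-\le\|\xi\|\le\|\xi\|_+$. By (a), $\|N^{1/2}\ell\|^2=\|S[N]\|\le A$. Hence
$$\|M\xi\|_+=\|M^*\xi\|_+=\|\xi\|_-,\qquad\|\ell\xi\|_-\le\sqrt A\,\|\xi\|,\qquad\|\ell^*\xi\|\le\sqrt A\,\|\xi\|_+.\tag{3}$$

**Lemma 1.** *Assume (a), (b) and (d). Let $\xi\in\mathbb C^n\otimes\mathcal F$ and $\phi=H_{\rm free}\xi$. Then*
$$\|\xi\|_+\le\|\phi\|_-+3A\|\xi\|.\tag{4}$$
*If moreover $\|\xi\|_+=1$, then*
$$|\langle\xi,B\xi\rangle|\lesssim(\theta+\|\phi\|_-)^{1/4}.\tag{5}$$

Let us prove this lemma. We have
$$\phi=(M^{-1}+\Sigma+\ell+\ell^*)\xi.\tag{6}$$
Take the scalar product with $U^*\xi$, which has the same three norms as $\xi$. Since $\langle U^*\xi,M^{-1}\xi\rangle=\|\xi\|_+^2$, (3) gives
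$$\|\xi\|_+^2\le\|\xi\|_+\|\phi\|_-+A\|\xi\|^2+2\sqrt A\,\|\xi\|\|\xi\|_+,$$
and (4) follows.

Now let $\|\xi\|_+=1$ and $r=\theta+\|\phi\|_-$. We may assume $r\le1$, since $\|B\|_N\le A$. Define
$$\alpha=-\tfrac i2(\Sigma+\ell^*)\xi,\qquad\alpha'=\tfrac i2(\Sigma^*+\ell^*)\xi,\qquad J=-M^*\ell,\qquad J'=-M\ell .$$
Since $\operatorname{Im}\Sigma=1$, we have $\alpha+\alpha'=\xi$. One may think of this as the decomposition of $\xi$ into an incoming and an outgoing wave. By (3), $\|\alpha\|,\|\alpha'\|\le A$, and for every vector $x$,
$$\|Jx\|_+\le\sqrt A\,\|x\|,\qquad\|J'x\|_+\le\sqrt A\,\|x\|.\tag{7}$$

**Claim 1.** *We have $\|\alpha-J\alpha\|+\|\alpha'-J'\alpha'\|\lesssim r^{1/4}$.*

*Proof.* Multiplying (6) by $M$ gives
$$\xi+M\ell\xi+2iM\alpha=M\phi.\tag{8}$$
Apply $\ell^*$ and use $\ell^*M\ell=\Sigma+\Delta$. This gives $2i(\alpha-J^*\alpha)=\ell^*M\phi-\Delta\xi$. Hence $\|\alpha-J^*\alpha\|\lesssim r$, by (3) and (b).

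To pass from $J^*$ to $J$, we use that $J$ is nearly isometric on the energy shell. Let $P$ be the spectral projection of $N$ on $[r,1]$. We have $J^*J=S[N^2]=1+\operatorname{Im}\Delta$. Therefore
$$\|(J^*J-1)P\|\le\theta r^{-1/2}\le r^{1/2},\qquad\|J^*(1-P)\|^2=\|S[N^2(1-P)]\|\le Ar .$$
So $\alpha_0:=P\alpha$ satisfies $\|\alpha-J^*\alpha_0\|\lesssim r^{1/2}$. As $\langle\alpha_0,\alpha\rangle=\|\alpha_0\|^2$,
$$\|J\alpha_0-\alpha_0\|^2=\langle\alpha_0,(J^*J-1)\alpha_0\rangle+2\operatorname{Re}\langle\alpha_0,\alpha-J^*\alpha_0\rangle\lesssim r^{1/2}.$$
Next, the identity
$$\alpha-\alpha_0=(\alpha-J^*\alpha_0)+J^*(\alpha_0-J\alpha_0)+(J^*J-1)\alpha_0$$
shows that $\|\alpha-\alpha_0\|\lesssim r^{1/4}$. The bound for $\alpha$ follows. The bound for $\alpha'$ is obtained by replacing $i,\Sigma,M,\Delta$ with $-i,\Sigma^*,M^*,\Delta^*$. ∎

**Claim 2.** *The vectors $a=J\alpha$ and $a'=J'\alpha'$ satisfy $\|a\|_++\|a'\|_+\lesssim1$ and*
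$$\|a-Ja\|_++\|a'-J'a'\|_++\|\xi-a-a'\|_+\lesssim r^{1/4}.$$

*Proof.* All the bounds but the last follow from (7) and Claim 1. For the last, use $\alpha'=\xi-\alpha$, then $M-M^*=2iMM^*$, and then (8):
$$a+a'=-M\ell\xi-2iMJ\alpha=\xi-M\phi+2iM(\alpha-J\alpha).$$
We conclude by (3) and Claim 1. ∎

**Claim 3.** *For $x,y\in\{a,a'\}$, we have $|\langle x,By\rangle|\lesssim r^{1/4}$.*

*Proof.* Let $J_x,J_y\in\{J,J'\}$ be the operators attached to $x$ and $y$. The map $Z\mapsto J_x^*ZJ_y$ is one of the four maps $\mathcal K$. With the matrix $Z$ given by (d),
$$\langle x,By\rangle=\langle x,(B-Z+\mathcal K[Z])y\rangle+\langle x-J_xx,Zy\rangle+\langle J_xx,Z(y-J_yy)\rangle .$$
For any matrix $Q$ we have $|\langle x,Qy\rangle|\le\|Q\|_N\|x\|_+\|y\|_+$. So each term is $\lesssim r^{1/4}$, by (d) and Claim 2. ∎

Claims 2 and 3 give (5), and Lemma 1 is proved.

### 4.2. From the free model to the random matrix

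Set $\delta=\theta^{1/4}$ and $t=\theta^{-1/15}$. We may assume $t\ge\log(2n)$, since otherwise the probability bound in Theorem 1 is void. Put
$$T=N^{1/2}HN^{1/2},\qquad T_{\rm free}=N^{1/2}H_{\rm free}N^{1/2}.$$
The random part of $T$ is $Y$, and $\sigma(Y)^2\le\|S[N]\|\le A$.

**Lemma 2.** *Let $F$ be a deterministic Hermitian matrix with $\|F\|\le18A^2$ and $F\le\delta+T_{\rm free}^2/(2\delta)$. If $c_0$ is small enough, then $F\le2\delta+T^2/\delta$ outside an event of probability at most $CA^2\delta^{-1}ne^{-t}$.*

*Proof.* For $s\in[0,1]$, let
$$\mathcal L(s)=\begin{pmatrix}2\delta-sF&T\\T&-\delta\end{pmatrix},$$
and define $\mathcal L_{\rm free}(s)$ in the same way. For $\mu\in(-\delta,\delta)$, the Schur complement of the lower right block of $\mathcal L_{\rm free}(s)-\mu$ is
$$2\delta-\mu-sF+\frac{T_{\rm free}^2}{\delta+\mu}\ \ge\ \delta-\mu>0 .$$
So $\mathcal L_{\rm free}(s)$ has no spectrum in $(-\delta,\delta)$.

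For $c_0$ small, the error $CA^{1/3}\theta^{1/3}t$ in Lemma 3 of the Appendix is at most $\delta/2$. Apply that lemma at the points of a grid of mesh at most $\delta/(40A^2)$ in $[0,1]$. Outside an event of the stated probability, $\mathcal L(s)$ has no spectrum in $(-\delta/2,\delta/2)$ at any grid point. It is then invertible for all $s\in[0,1]$.

Its Schur complement $2\delta-sF+T^2/\delta$ is therefore invertible for all $s$. This matrix is positive definite at $s=0$, hence also at $s=1$. ∎

We now conclude. Write $\xi=N^{1/2}\zeta$, so that $\|\xi\|_+=\|\zeta\|$ and $\|H_{\rm free}\xi\|_-=\|T_{\rm free}\zeta\|$. As $\delta\le1/4$, inequality (4) gives
$$F_0:=1-18A^2N\le2T_{\rm free}^2\le T_{\rm free}^2/(2\delta).$$
Let $C_A=CA^C\ge1$ be the constant in (5). For $x\ge0$ we have $(\theta+x)^{1/4}\le\delta^{1/4}(2+x^2/\delta^2)$. Hence (5) gives
$$F_\pm:=\pm\frac{\delta^{3/4}}{2C_A}N^{1/2}BN^{1/2}\le\delta+T_{\rm free}^2/(2\delta).$$
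Apply Lemma 2 to $F_0$, $F_+$ and $F_-$. For $c_0$ small, the total exceptional probability is at most $n\exp(-\theta^{-1/20})$.

Let $\psi=N^{1/2}\zeta\in\mathbb C^n$ be a unit vector with $\|H\psi\|\le\delta$. Then $\|T\zeta\|\le\delta$. The inequality for $F_0$ gives $\|\zeta\|^2\le38A^2$. Those for $F_\pm$ then give
$$|\langle\psi,B\psi\rangle|\le2C_A\delta^{-3/4}\big(2\delta\|\zeta\|^2+\delta\big)\lesssim\theta^{1/16}.$$
For $c_0$ small this is at most $\theta^{1/20}$, which proves Theorem 1. ∎

## 5. Proof of Theorem 2

Constants in this section may depend on $C_0$ and $\kappa$. Since $\theta\varepsilon\ge v(X)\ge(C_0n)^{-1/2}$, we have $\varepsilon^2\ge\eta\ge1/(C_0n)$. The second hypothesis gives
$$C_0^{-1}\operatorname{tr}Z\le\mathbb E[XZX]\le C_0\operatorname{tr}Z\quad(Z\ge0),\qquad\|\mathbb E[XZX]\|\le C_0\operatorname{tr}|Z|\quad(\text{all }Z).\tag{9}$$
The last bound follows from the singular value decomposition of $Z$ and the Cauchy–Schwarz inequality.

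Fix an energy $E$ as in the statement, and write $\mathcal M=\mathcal M(E+i\eta)$. Set
$$\Sigma_0=i\eta+\varepsilon^2\mathbb E[X\mathcal MX],\qquad K=\operatorname{Im}\Sigma_0,\qquad\gamma=\varepsilon^2\operatorname{tr}\operatorname{Im}\mathcal M\ge\kappa\varepsilon^2 .$$
By (9), $c\gamma\le K\le C\gamma$.

**A bound on $m:=\operatorname{tr}|\mathcal M|$.** The identity $\operatorname{Im}\mathcal M=\mathcal MK\mathcal M^*$ gives $\operatorname{tr}|\mathcal M|^2\le C\varepsilon^{-2}$. Also $\|\Sigma_0\|\le h:=\varepsilon^2(1+C_0m)$. So the ordered singular values of $\mathcal M^{-1}=D-E-\Sigma_0$ are within $h$ of the ordered numbers $|\lambda_k-E|$.

At most $Cnh$ indices satisfy $|\lambda_k-E|\le2h$. By Cauchy–Schwarz, they contribute at most $C\sqrt h/\varepsilon\le C\sqrt{1+m}$ to $m$. By the first hypothesis, the other indices contribute at most $C\log(2/\varepsilon)$. Hence $m\le C\log n$.

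**Hypotheses (a), (b) and (c).** We apply Theorem 1 with
$$H=K^{-1/2}(D^\varepsilon-E)K^{-1/2},\qquad\Sigma=K^{-1/2}\Sigma_0K^{-1/2}.$$
Then $M=K^{1/2}\mathcal MK^{1/2}$ and $\Delta=-i\eta K^{-1}$. In particular $\operatorname{tr}N\le C\gamma m$, and by (9),
$$c\,\varepsilon^2\gamma^{-2}\operatorname{tr}Z\le S[Z]\le C\varepsilon^2\gamma^{-2}\operatorname{tr}Z\qquad(Z\ge0).\tag{10}$$
It follows that
$$\|\Sigma\|+\|S[N]\|\le C\log n,\qquad\|\Delta\|\le C\theta,\qquad v(Y)+R(Y)\le C\varepsilon\gamma^{-1}\big(v(X)+R(X)\big)\le C\theta .$$
Hence $\chi(Y)\le(v(Y)\sigma(Y))^{1/2}\le C\theta^{1/2}\log n$.

**Hypothesis (d).** Let $\beta(E)$ be the ratio of traces in the statement, and put
$$\widehat B=\gamma K^{-1/2}(B-\beta(E))K^{-1/2},\qquad\nu(Z)=\frac{\operatorname{tr}(N^2Z)}{\operatorname{tr}N^2}.$$
Then $\nu$ is a state, $\|\widehat B\|\le C$ and $\nu(\widehat B)=0$.

We have $1/2\le S[N^2]=1-\eta K^{-1}\le1$, so (10) gives $\operatorname{tr}N^2\ge c\gamma^2\varepsilon^{-2}$. By (10) again, there is a constant $c_1\in(0,1)$ such that the map
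$$\Psi[Z]:=S[NZN]-c_1\nu(Z)$$
preserves positivity. By the Russo–Dye theorem, its norm for the operator norm is $\|\Psi[1]\|\le1-c_1$.

Fix one of the maps $\mathcal K$, and write $M_j=U_jN$ with $U_j\in\{U,U^*\}$. Put $\Psi'[Z]=\Psi[U_1ZU_2]$ and $\nu'(Z)=\nu(U_1ZU_2)$, so that $\mathcal K=\Psi'+c_1\nu'$. The matrices
$$Z_0=(1-\Psi')^{-1}[\widehat B],\qquad Z_1=c_1(1-\Psi')^{-1}[1]$$
satisfy $\|Z_0\|\le C$, $\|Z_1-c_1\|\le1-c_1$ and
$$Z_0-\mathcal K[Z_0]=\widehat B-c_1\nu'(Z_0),\qquad Z_1-\mathcal K[Z_1]=c_1\big(1-\nu'(Z_1)\big).\tag{11}$$

Suppose first that $U_2=U_1^*$. The map $S$ is symmetric for the trace pairing and $S[N^2]=1+O(\theta)$. Hence $\nu(\mathcal K[Z_0])=\nu(Z_0)+O(\theta)$. Applying $\nu$ to the first identity in (11) gives $\nu'(Z_0)=O(\theta)$. So $Z=Z_0$ satisfies $\|\widehat B-Z+\mathcal K[Z]\|\le C\theta$.

Suppose now that $U_2=U_1$. Since $\operatorname{Im}U=N$, the Hermitian part of $U_1^2$ is $1-2N^2$. Thus
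$$\operatorname{Re}\nu'(Z_1)\le c_1\big(1-2\nu(N^2)\big)+1-c_1=1-2c_1\nu(N^2).$$
By Hölder's inequality, $\nu(N^2)\ge(\operatorname{tr}N^2/\operatorname{tr}N)^2\ge c(\log n)^{-2}$. So
$$Z=Z_0+\frac{\nu'(Z_0)}{1-\nu'(Z_1)}Z_1$$
has norm at most $C(\log n)^2$, and $Z-\mathcal K[Z]=\widehat B$ by (11).

**Conclusion.** If the exponent in the condition $\theta\le(\log n)^{-C}$ is large enough, then (a)–(d) hold for $\widehat B$, with $\theta^{1/3}$ in place of $\theta$ and $A=\theta^{-c_0/3}$. Let $\psi$ be a unit vector with $\|(D^\varepsilon-E)\psi\|\le2\eta$, and put $\psi'=\gamma^{-1/2}K^{1/2}\psi$. Then $c\le\|\psi'\|\le C$ and $\|H\psi'\|\le C\theta$. By Theorem 1, outside an event of probability at most $n\exp(-\theta^{-1/60})$, all such $\psi$ satisfy
$$|\langle\psi,B\psi\rangle-\beta(E)|=|\langle\psi',\widehat B\psi'\rangle|\le C\theta^{1/60}.$$

It remains to make this uniform in $E$. Since $\|\mathcal M\|\ge\kappa$, the energies considered lie within $h+1/\kappa\le C\log n$ of the spectrum of $D$. The pairs $(E,\beta(E))$ are therefore covered by $n^C$ squares of side $\eta$. Choose one pair $(E',\beta(E'))$ in each square that contains any. If $(E,\beta(E))$ lies in the same square and $\psi\in\mathcal H_E$ is a unit vector, then $\|(D^\varepsilon-E')\psi\|\le2\eta$ and $|\beta(E)-\beta(E')|\le\eta$. A union bound over the chosen energies proves the theorem. ∎

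## 6. Proof of Theorem 3

The first hypothesis forces $\eta\ge1/(2n)$. Fix $E$ as in the statement, and let $\gamma=\operatorname{Im}w$. Then $c\varepsilon^2\le\gamma\le|w-E|\le C\varepsilon^2$. Consider
$$g(z)=\frac1n\sum_k\frac{\tau(E,\lambda_k)}{\lambda_k-z},\qquad|z-w|\le\gamma/2 .$$
Integrating by parts, the first hypothesis allows us to replace the sum by the integral against $\rho$, with error $O(\theta)$. The function $\tau(E,\cdot)\rho$ is Lipschitz near $I$, so this integral differs from its boundary value at $E$ by $O(|z-E|^{1/2})=O(\varepsilon)$. Thus $g(z)=\varepsilon^{-2}(w-E)+O(\theta)$ on the disc. With Cauchy's estimate, and the same comparison for the third bound, we get
$$\varepsilon^2g(w)=w-E+O(\theta\varepsilon^2),\qquad\varepsilon^2g'(w)=O(\theta),\qquad\frac1n\sum_k\frac1{|\lambda_k-w|}\le C\log\frac1\varepsilon.\tag{12}$$

We apply Theorem 1 with $H=(D^\varepsilon-E)/\gamma$ and $\Sigma=(w-E)/\gamma$. Then $M=\gamma(D-w)^{-1}$ and $Y=Y_E$, so (c) holds. By the second hypothesis, $S$ maps diagonal matrices to diagonal matrices, with
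$$S[Z]_{ii}=\frac{\varepsilon^2}{\gamma^2n}\sum_k\tau(\lambda_i,\lambda_k)Z_{kk}.$$
Let $s(Z)$ be the scalar obtained by replacing $\lambda_i$ with $E$ in this formula. We have $N_{ii}\le C\varepsilon^2/(\varepsilon^2+|\lambda_i-E|)$, and $\tau$ is bounded and Lipschitz. So (12) shows that every diagonal $Z$ with $|Z|\le N$ satisfies
$$\|S[Z]\|+|s(Z)|\le C\log n,\qquad\|(S[Z]-s(Z))N^{1/2}\|\le C\varepsilon\log n.\tag{13}$$
The first two estimates in (12) read $s(M)=\Sigma+O(\theta)$ and $s(M^2)=O(\theta)$. Hence (a) holds with the bound $C\log n$, and (b) holds with the bound $C\theta\log n$.

We now check (d). View $b$ as a diagonal matrix, so that $N|b|\le C$. The number $\beta(E):=s(N^2b)$ is the deterministic sum in the statement, and $|\beta(E)|\le C\log n$. Let $B=b-\beta(E)$.

If $M_2=M_1^*$, take $Z=b$. Then
$$B-Z+\mathcal K[Z]=S[N^2b]-s(N^2b).$$
If $M_2=M_1$, take $Z=B+s(M_1^2B)$. Then
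$$B-Z+\mathcal K[Z]=\big(S[M_1^2B]-s(M_1^2B)\big)+s(M_1^2B)\,S[M_1^2].$$
In both cases, (13) and $s(M_1^2)=O(\theta)$ give
$$\|B\|_N+\|Z\|_N\le C(\log n)^2,\qquad\|B-Z+\mathcal K[Z]\|_N\le C\theta(\log n)^3 .$$

Theorem 1 therefore applies with $\theta^{1/3}$ in place of $\theta$. It covers all unit vectors with $\|(D^\varepsilon-E)\psi\|\le2\eta$. Covering the pairs $(E,\beta(E))$ as at the end of Section 5 completes the proof. ∎

## 7. Proof of Theorem 4

We check the hypotheses of Theorem 3 in the Fourier basis, with $\tau\equiv1$. The density $\rho$ is smooth and positive near $I$. Since $X_{pq}=n^{-1}\sum_x\omega_xe^{-i(p-q)\cdot x}$, we have $\mathbb E[X_{pk}\overline{X_{qk}}]=\delta_{pq}/n$.

In dimension one, the Kolmogorov distance between the discrete and continuous laws of $2\cos p$ is at most $1/L$. This distance is subadditive under convolution. So the supremum in the first hypothesis is at most $d/L\le d\varepsilon^3$.

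It remains to bound $R(Y_E)$ and $\chi(Y_E)$ by a positive power of $\varepsilon$. Let $F(p)=|e(p)-w|^{-1}$ and $\Lambda=|D-w|^{-1/2}$. Let $f(x-y)$ be the kernel of $\Lambda^2$, which is real and even. We have $Y_E=\sum_x\omega_xW_x$ with $W_x=\varepsilon\Lambda\delta_x\delta_x^*\Lambda$. As in (12), $f(0)\le C\log(1/\varepsilon)$, so $R(Y_E)\le C\varepsilon\log(1/\varepsilon)$. Moreover,
$$\mathbb E[Y_EY_E'\operatorname{Tr}(Y_EY_E')]=\sum_{x,y}\operatorname{Tr}(W_xW_y)W_xW_y=\varepsilon^4\Lambda\Big(\sum_{x,y}f(x-y)^3\delta_x\delta_y^*\Big)\Lambda .$$
Since $\|\Lambda\|^2\le C\varepsilon^{-2}$, this gives
$$\chi(Y_E)^4\le C\varepsilon^2\max_p\frac1{n^2}\sum_{q,q'}F(q)F(q')F(p-q-q').$$
As $1/L\le\varepsilon^3$, the function $F$ varies by a bounded factor over distances $O(1/L)$. The normalized sum is therefore at most a constant times the corresponding integral. Writing $\widehat F$ for the Fourier coefficients of $F$ on $[0,2\pi]^d$, we obtain
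$$\chi(Y_E)^4\le C\varepsilon^2\sum_{x\in\mathbb Z^d}|\widehat F(x)|^3.\tag{14}$$

**Claim 4.** *There is $a\in(0,1]$ such that $|\widehat F(x)|\le C\log(1/\varepsilon)(1+|x|)^{-a}$, uniformly in $E\in I$.*

*Proof.* Let $I'$ be a compact interval of regular values of $e$ containing $I$ in its interior. We first show that for $t\in I'$, the level set $\{e=t\}$ contains no open piece of a hyperplane. Otherwise, by analyticity, $e$ would equal $t$ on the whole hyperplane in $\mathbb R^d$. After permuting the coordinates, we would have an identity
$$\sum_{j<d}\cos p_j+\cos\Big(k_0+\sum_{j<d}k_jp_j\Big)=\frac t2\qquad\text{on }\mathbb R^{d-1}.$$
By linear independence of characters, this forces $d=2$, $k_1=\pm1$ and $t=0$. But $0$ is a critical value when $d=2$.

Fix $p_0\in e^{-1}(I')$ and a unit vector $u_0$. Choose analytic coordinates $(t,y)$ near $p_0$ with $t=e(p)$. The analytic function $y\mapsto u_0\cdot p(e(p_0),y)$ is not constant. So one of its derivatives, of some order $m\ge1$, is nonzero at $p_0$. This derivative stays bounded away from zero for $(p,u)$ near $(p_0,u_0)$.

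Van der Corput's lemma [22, Ch. VIII, §2.2, Prop. 5] then bounds the oscillatory integral in $y$ with phase $|x|\,u\cdot p(t,y)$ and a smooth amplitude supported there by $C|x|^{-1/m}$, uniformly in $t$ and $u$. By compactness and a partition of unity, the measures $dS/|\nabla e|$ on $\{e=t\}$ have Fourier coefficients $O((1+|x|)^{-a})$, uniformly in $t\in I'$.

Let $\varphi$ be a smooth function equal to $1$ near $I$ and supported in $I'$. By the coarea formula, the Fourier coefficients of $F\varphi(e)$ are at most $C(1+|x|)^{-a}\int_{I'}|t-w|^{-1}dt$. The function $F(1-\varphi(e))$ is bounded in $C^1$, so its coefficients are $O((1+|x|)^{-1})$. ∎

By Parseval's identity, $\sum_x|\widehat F(x)|^2\le C\varepsilon^{-2}$. Split the sum in (14) at $|x|=\varepsilon^{-1/d}$. Apply Claim 4 to all three factors for small $x$, and to one factor for large $x$. This gives
$$\chi(Y_E)^4\le C\log^3(1/\varepsilon)\,\big(\varepsilon+\varepsilon^{a/d}\big).$$
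So the three hypotheses of Theorem 3 hold with $\theta=\varepsilon^{a/(5d)}$. The condition $\theta\le(\log n)^{-C}$ follows from $L\le\exp(\varepsilon^{-c})$ for $c$ small. As $\eta=\theta\varepsilon^2\ge\varepsilon^3$, Theorem 4 follows. ∎

## 8. Appendix

This appendix proves the comparison of spectra used in Lemma 2. Let $Y$ be admissible of size $m$, let $G$ be a centered Gaussian matrix with the same covariance, and let $Q$ be deterministic Hermitian. Define $Y_{\rm free}$ as in Section 4.1; the spectrum of $Q+Y_{\rm free}$ depends only on $Q$ and on the covariance of $Y$. Put $\sigma_*^2=\sup\mathbb E|\langle x,Yy\rangle|^2$, the supremum being over unit vectors, so that $\sigma_*\le\min(v,\sigma)$. We use three known results, valid for all $t\ge0$ with universal constants.

1. [9, §2.2.1] With probability at least $1-me^{-t}$, the Hausdorff distance between the spectra of $Q+Y$ and $Q+G$ is at most $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.
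2. [3, Thm. 2.1] With probability at least $1-e^{-t}$, every eigenvalue of $Q+G$ is within $C\big((v\sigma)^{1/2}(\log m)^{3/4}+\sigma_*t^{1/2}\big)$ of the spectrum of $Q+Y_{\rm free}$.
3. [23, Thm. 1.2] With probability at least $1-2me^{-t}$, we have $\|G\|\le\sigma\sqrt{2t}$.

The second result does not suffice as it stands, because $v(Y_E)$ has order one for a random potential. The next lemma replaces $v$ by $\chi$.

**Lemma 3.** *Let $Y$ be admissible of size $n$, with $\sigma(Y)^2\le A$ and $\chi(Y),R(Y)\le\theta$, where $0<\theta\le1\le A$. Let $\widetilde Y=\begin{pmatrix}0&Y\\Y&0\end{pmatrix}$, and let $Q$ be deterministic Hermitian of size $2n$. For $t\ge\log(2n)$, with probability at least $1-Cne^{-t}$, every eigenvalue of $Q+\widetilde Y$ is within $CA^{1/3}\theta^{1/3}t$ of the spectrum of $Q+\widetilde Y_{\rm free}$.*

*Proof.* Diagonalizing the covariance, write $G=\sum_kg_kW_k$, with independent standard Gaussians $g_k$ and Hermitian $W_k$ such that $\operatorname{Tr}(W_jW_k)=a_k\delta_{jk}$. Then
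$$\sigma(Y)^2=\Big\|\sum_kW_k^2\Big\|,\qquad v(Y)^2=\max_ka_k,\qquad\chi(Y)^4=\Big\|\sum_ka_kW_k^2\Big\|.\tag{15}$$
Split $G=G_1+G_2$, where $G_1$ collects the terms with $a_k\le\theta^2$. By (15),
$$v(G_1)\le\theta,\qquad\sigma(G_1)^2\le A,\qquad\sigma(G_2)^2\le\chi(Y)^4/\theta^2\le\theta^2 .$$
Passing to the block matrices preserves $\sigma$ and $R$, and multiplies $v$ by $\sqrt2$. In particular $\sigma_*(\widetilde Y)\le v(\widetilde G_1)+\sigma(\widetilde G_2)\le3\theta$.

We now make four replacements:

- $\widetilde Y$ by $\widetilde G$, using result 1 if $Y$ is not Gaussian;
- $\widetilde G$ by $\widetilde G_1$, using result 3 for $\widetilde G_2$;
- $\widetilde G_1$ by its free model, using result 2;
- this free model by $\widetilde Y_{\rm free}$, using $\|(G_2)_{\rm free}\|\le2\sigma(G_2)\le2\theta$.

Each replacement costs at most $CA^{1/3}\theta^{1/3}t$, and the exceptional probabilities add up to at most $Cne^{-t}$. ∎
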